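# How Many Random Objectives Are Needed to Preserve Pareto Dominance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective reduction seeks a smallest subset of the objectives that induces the same dominance relation as the whole set. Brockhoff and Zitzler studied its size $k_{\min}$ experimentally for $k$ independent random objectives on $m$ solutions, and expected it to tend to 2 as $k$ grows. We ask at which rate this happens, and we determine $k_{\min}$ asymptotically, with high probability as $m\to\infty$, for every growth rate of $k$. Up to $\ln k=m^{2-2\ln 2}$, it is asymptotic to $\min\{k,\log_2(m^2/\ln k)\}$. At this point a phase transition occurs: for $\ln k=m^\alpha$ with $2-2\ln2<\alpha<1$, the answer is a smaller multiple of $\ln m$, given by an explicit expression in the Gamma function. For $k=m^{\theta m}$, it descends a staircase with steps at $\theta=1/(t(t-1))$, $t\ge2$. The same Gamma expression governs the width and the antichain probability of random orders of dimension $\gamma\ln m$, $0<\gamma<2/\ln2$. Finally, we give an $O(km^2)$ algorithm that is asymptotically optimal on these instances if $\ln k\le m/\ln^2m$.

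## 1 Motivation

An objective whose omission leaves the dominance relation unchanged is a needless burden for both the search and the decision maker. Brockhoff and Zitzler [5] therefore introduced the minimum objective subset problem (`MOSS`), proved it $\mathcal{NP}$-hard, and proposed a greedy and an exact algorithm. Their first experiment draws the values of $k$ objectives on $m$ solutions independently and records the size $k_{\min}$ of a minimum subset. They observed that $k_{\min}/k$ decreases, and they expected $k_{\min}$ to tend to 2. For fixed $m$ this is true for a simple reason: eventually, two objectives order the solutions in opposite ways. That argument says nothing about the course of the descent. How large must $k$ be, in terms of $m$, before a given number $t$ of the objectives suffices? The answer tells us how much objective reduction arises by chance alone.

The question appears not to have been studied, but two research areas are close to it. The first is the theory of random orders [13]. For fixed $t$, Brightwell [4] estimated the width and the number of linear extensions of the order induced by $t$ random objectives. Elvey Price and Park [6] recently determined the logarithm of the probability that this order is an antichain up to $o(m)$, again for fixed $t$. For $t$ growing with $m$, Bollobás and Brightwell [3] studied the height, the maximum degree and the dimension, and they showed that comparable pairs disappear at $t=2\log_2m$. The number of dominated solutions is analyzed in [2, 7, 8]. In all these works the objectives are given, whereas we select them from a pool.

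The second area is random set cover [1, 11], where each set contains each element independently. In `MOSS`, the elements are the ordered pairs of solutions, and each objective covers half of them. Treating the pairs as independent suggests $k_{\min}\approx\log_2(m^2/\ln k)$. The following example shows why this prediction may fail.

**Example 1** *Suppose that, for the objectives selected so far, one solution dominates $d$ others and all remaining pairs are incomparable. A further random objective removes all $d$ comparabilities if it ranks that solution last among the $d+1$. This has probability $1/(d+1)$, whereas independence would give $2^{-d}$.*

This paper determines when the effect of Example 1 sets in and what replaces the prediction afterwards. For independent random objectives and $m\to\infty$, we

- determine $k_{\min}$ asymptotically for every sequence $k=k(m)\ge2$,
- locate a phase transition at $\ln k=m^{2-2\ln2}$,
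- obtain the exponents of $m$ minus the width, and of the negative logarithm of the antichain probability, for random orders of dimension $\gamma\ln m$ with $0<\gamma<2/\ln2$,
- give an algorithm that is asymptotically optimal for $\ln k\le m/\ln^2m$, and
- show that the greedy algorithm of [5] has additive error $O(\ln\ln m)$ if $k\ge20\ln m$ and $\ln k\le m^\alpha$ for a fixed $\alpha<2-2\ln2$.

The proofs do not depend on the cited results. Three of them are deferred to the appendix.

## 2 Random Objectives and Their Orders

### 2.1 The Random Model

Let $X$ be a set of $m$ solutions and let $f_1,\dots,f_k:X\to\mathbb R$ be objectives, $k\ge2$. All $km$ values are independent and have the same continuous distribution. Each objective thus induces a uniformly random linear order, and we may choose the distribution as convenient. For $I\subseteq[k]:=\{1,\dots,k\}$, we write $\mathbf x\preceq_I\mathbf y$ iff $f_i(\mathbf x)\le f_i(\mathbf y)$ for all $i\in I$.

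**Definition 1** *A set $I\subseteq[k]$ is called*

- nonconflicting *iff $\preceq_I\;=\;\preceq_{[k]}$;*
- separating *iff $X$ is an antichain w.r.t. $\preceq_I$, i.e., no two distinct solutions are comparable.*

*The smallest size of a nonconflicting set is denoted by $k_{\min}$.*

Every separating set is nonconflicting, and the converse holds if $[k]$ is separating.

**Definition 2** *For $t$ random objectives, $Q_t(m)$ is the probability that they are separating, and $\tau_t$ is the smallest number of solutions whose removal leaves an antichain.*

Hence $m-\tau_t$ is the width of the induced order. The probability $Q_t(m)$ is nondecreasing in $t$ and nonincreasing in $m$, and $1-Q_t(m)\le m^22^{-t}$.

Throughout, $L:=\ln m$. Limits refer to $m\to\infty$ with $k=k(m)$, and "w.h.p." means with probability tending to 1. Inequalities between vectors are meant in every coordinate.

**Lemma 1.** *For every $t\ge1$,*
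$$\Pr\big[k_{\min}<\min\{k,t\}\big]\le k^tQ_t(m).$$
*If $t\le k$, then also $\Pr[k_{\min}\le t]\le k^tQ_t(m)+m^22^{-k}$.*

**Proof:** Supersets of nonconflicting sets are nonconflicting. Let $s=\min\{k,t\}$. If $k_{\min}<s$, some nonconflicting $I$ has size $s-1$. Let $i$ be the smallest index outside $I$. Since $\mathbf x\preceq_I\mathbf y$ implies $f_i(\mathbf x)\le f_i(\mathbf y)$, the objectives of $I$ together with $-f_i$ are separating. For fixed $I$, this has probability $Q_s(m)\le Q_t(m)$, and there are at most $k^t$ sets $I$.

For the second claim, $k_{\min}\le t$ implies that either $[k]$ is not separating or some set of size $t$ is separating. □

**Lemma 2.** *Fix the values of a nonempty set of objectives, and suppose that the removal of $s$ solutions leaves an antichain. Then adding an independent random objective yields a separating set with probability at least $m^{-s}$.*

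**Proof:** The new objective succeeds iff its reverse is a linear extension of the current order. Every ordering of an antichain extends to a linear extension, because adding it to the order creates no cycle. Thus at least $(m-s)!$ of the $m!$ linear orders succeed. □

### 2.2 The Limit Function

**Definition 3** *For $r\ge1$ and $\lambda>0$, let*
$$g(r):=\ln\frac{\sqrt\pi\,\Gamma(r+1)}{\Gamma(r+\frac12)},\qquad c(\lambda):=\min_{r\ge1}\frac{1+(2r-1)\lambda}{g(r)}.$$

With the digamma function $\psi=\Gamma'/\Gamma$, we have $g'(r)=\psi(r+1)-\psi(r+\frac12)$. This is positive and decreasing, so $g$ is increasing and concave. Moreover, $g(1)=\ln2$ and $g'(1)=2\ln2-1$. Stirling's formula gives $g(r)=\frac12\ln r+O(1)$, so the minimum is attained.

**Lemma 3.** *The function $c$ is continuous and strictly increasing. Furthermore:*

*(i) $c(\lambda)\le(1+\lambda)/\ln2$, with equality iff $\lambda\ge2\ln2-1$;*

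*(ii) $c(\lambda)\sim2/\ln(1/\lambda)$ as $\lambda\to0$;*

*(iii) a minimizer $r$ satisfies $c(\lambda)g'(r)\le2\lambda$, with equality if $r>1$.*

The proof is given in the appendix.

## 3 The Size of a Minimum Objective Subset

**Theorem 1.** *Fix $0<\varepsilon<1$ and let $k=k(m)\ge2$.*

*(a) Suppose that $\ln k\le m/L^2$, and define $\lambda$ by $\ln k=m^{1-\lambda}$. Then w.h.p.*
$$1-\varepsilon\;\le\;\frac{k_{\min}}{\min\{k,\;c(\lambda)L\}}\;\le\;1+\varepsilon .$$

*(b) Suppose that $\ln k\ge m/L^2$, and let $t^*>1$ be the unique solution of*
$$\frac{L}{t^*-1}=\frac{t^*\ln k}{m}+\frac12\ln L .$$
*Then w.h.p. $(1-\varepsilon)t^*\le k_{\min}\le\lceil(1+\varepsilon)t^*\rceil$.*

**Corollary 1.** *The following hold w.h.p.*

*(i) If $\ln k\le m^{2-2\ln2}$, then $k_{\min}=(1+o(1))\min\{k,\log_2(m^2/\ln k)\}$.*

*(ii) If $\ln k=m^{\alpha+o(1)}$ for a fixed $\alpha\in(2-2\ln2,1)$, then $k_{\min}=(c(1-\alpha)+o(1))L$, and $c(1-\alpha)<(2-\alpha)/\ln2$.*

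*(iii) Let $t\ge2$ be a fixed integer and $\ln k\sim\theta mL$ for a fixed $\theta$ with $\frac1{t(t-1)}<\theta<\frac1{(t-1)(t-2)}$, the upper bound being $\infty$ for $t=2$. Then $k_{\min}=t$.*

**Proof:** Parts (i) and (ii) follow from Theorem 1(a) and Lemma 3. In (iii), $t^*$ converges to the root $x>1$ of $\theta x(x-1)=1$, and $t-1<x<t$. Apply Theorem 1(b) with a small $\varepsilon$. □

**Example 2** *For $\ln k=m^\alpha$, the table compares the limit of $k_{\min}/\ln m$ with the prediction for independent pairs. Values are rounded.*

| $\alpha$ | 0.614 | 0.831 | 0.902 | 0.951 |
|---|---|---|---|---|
| minimizer $r$ | 1 | 2 | 3 | 5 |
| limit $c(1-\alpha)$ | 2.000 | 1.535 | 1.281 | 1.026 |
| prediction $(2-\alpha)/\ln2$ | 2.000 | 1.686 | 1.584 | 1.513 |

Sections 3.1 and 3.2 provide the necessary estimates, and Sec. 3.3 combines them to prove Theorem 1.

### 3.1 Subsets of Logarithmic Size

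A single identity yields matching upper and lower bounds in this range. Fix $r\ge1$ and draw the objective values from the distribution $\mu$ on $(0,1)$ with density $(u(1-u))^{r-1}/\mathrm B(r,r)$. Define
$$w_1(u)=2(1-u),\qquad w_2(v)=2v,\qquad w(u,v)=e^{g(r)}\big(w_1(u)w_2(v)\big)^{1-r}\,\mathbf 1_{u<v}.$$
The next lemma says that $w$ has the marginals from which it is built. Equations of this kind also describe the extremal functions of the integration operator between $L^p$ spaces, cf. [10].

**Lemma 4.** *The function $w$ is a probability density w.r.t. $\mu\otimes\mu$, with marginal densities $w_1$ and $w_2$. If $(u,v)$ has this distribution, then*
$$\mathbb E\ln w_1(u)=\mathbb E\ln w_2(v)=\tfrac12g'(r),\qquad \mathbb E\ln w(u,v)=g(r)-(r-1)g'(r).$$

**Proof:** The duplication formula gives $e^{g(r)}=2^{2r-1}r\,\mathrm B(r,r)$. Therefore
$$\int_u^1w_2(v)^{1-r}\,\mu(dv)=\frac{2^{1-r}(1-u)^r}{r\,\mathrm B(r,r)}=e^{-g(r)}w_1(u)^r,$$
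so $\int w(u,v)\,\mu(dv)=w_1(u)$. The other marginal follows by symmetry, and $\int w_1\,d\mu=1$.

Under $w$, both $v$ and $1-u$ have the distribution $\mathrm{Beta}(r+1,r)$. Hence $\mathbb E\ln(2v)=\ln2+\psi(r+1)-\psi(2r+1)$. This equals $g'(r)/2$, because $\psi(2r+1)=\ln2+\frac12\psi(r+\frac12)+\frac12\psi(r+1)$. The last claim follows from the definition of $w$. □

For $\mathbf u,\mathbf v\in(0,1)^t$, let $W_1(\mathbf u)$, $W_2(\mathbf v)$ and $W(\mathbf u,\mathbf v)$ be the products of $w_1$, $w_2$ and $w$ over the coordinates. Each has mean 1 under the product measure formed from $\mu$, and
$$W(\mathbf u,\mathbf v)\,\big(W_1(\mathbf u)W_2(\mathbf v)\big)^{r-1}=e^{tg(r)}\qquad\text{whenever }\mathbf u<\mathbf v. \tag{1}$$
A large value of $W_1$ or $W_2$ marks a solution that is unusually good or unusually bad across the objectives.

**Lemma 5.** *If $\lambda>0$ and $t\ge c(\lambda)L$, then $\mathbb E\tau_t\le3m^{1-\lambda}$.*

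**Proof:** Let $r$ be a minimizer for $c(\lambda)$, so that $e^{tg(r)}\ge m^{1+(2r-1)\lambda}$. Remove every solution whose objective vector has $W_1>m^\lambda$ or $W_2>m^\lambda$. By Markov's inequality, this removes at most $2m^{1-\lambda}$ solutions in expectation.

By (1), every remaining pair with $\mathbf u<\mathbf v$ satisfies $W(\mathbf u,\mathbf v)\ge m^{1+\lambda}$. Again by Markov's inequality, the expected number of such pairs is at most $m^{1-\lambda}$. Remove one solution from each. □

The converse bound rests on a fractional matching of comparable vectors. The following lemma is in the spirit of Janson's inequality [9], and we prove it directly in the appendix.

**Lemma 6.** *Let $\pi_t$ be the distribution of the vector of $t$ objective values. Let $h(\mathbf u,\mathbf v)$ be measurable, with $0\le h\le m^2$ and $h=0$ unless $\mathbf u<\mathbf v$. Suppose that*
$$\int h(\mathbf u,\mathbf v)\,\pi_t(d\mathbf v)\le m\ \text{ for all }\mathbf u,\qquad\int h(\mathbf u,\mathbf v)\,\pi_t(d\mathbf u)\le m\ \text{ for all }\mathbf v.$$
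*Then $Q_t(m)\le2e^{-\nu/8}$, where $\nu=\iint h\,d\pi_t\,d\pi_t$.*

**Lemma 7.** *(a) Fix $0<\lambda\le1$ and $0<\gamma<c(\lambda)$. There is a $\delta>0$ such that $Q_t(m)\le\exp(-m^{1-\lambda+\delta})$ for large $m$ and all $t\le\gamma L$.*

*(b) Fix $\gamma>2$. Then $Q_t(m)\le2\exp(-m^22^{-t}/16)$ for large $m$ and all $t\ge\gamma L$.*

**Proof:** For $\nu_0>0$, let $G$ be the set of pairs $(\mathbf u,\mathbf v)$ with
$$W(\mathbf u,\mathbf v)\le m^2/\nu_0,\qquad W_1(\mathbf u)\le m/\nu_0,\qquad W_2(\mathbf v)\le m/\nu_0.$$
By Lemma 4, $h=\nu_0W\mathbf 1_G$ satisfies the assumptions of Lemma 6. Hence $Q_t(m)\le2e^{-\nu_0/16}$ whenever $G$ has probability at least $1/2$ under the density $W$. Under this density, $\ln W$, $\ln W_1$ and $\ln W_2$ are sums of $t$ independent, identically distributed terms.

(a) By monotonicity, we may take $t=\lfloor\gamma L\rfloor$. Write $\gamma=(1-\theta)c(\lambda)$ and let $r$ be a minimizer for $c(\lambda)$. Lemmas 3(iii) and 4 give
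$$c(\lambda)\,\mathbb E\ln w_1=c(\lambda)\,\mathbb E\ln w_2\le\lambda,\qquad c(\lambda)\,\mathbb E\ln w=1+(2r-1)\lambda-2(r-1)\lambda=1+\lambda.$$
By the law of large numbers, w.h.p. $W_1,W_2\le m^{(1-\theta)\lambda+o(1)}$ and $W\le m^{(1-\theta)(1+\lambda)+o(1)}$. So $G$ holds w.h.p. for $\nu_0=m^{1-\lambda+\theta\lambda/2}$, and we can take $\delta=\theta\lambda/3$.

(b) Take $r=1$ and $\nu_0=m^22^{-t}$. Then $W\le2^t=m^2/\nu_0$ everywhere. Moreover, $\ln(m/\nu_0)\ge t(\ln2-1/\gamma)$, whereas $\mathbb E\ln w_1=\mathbb E\ln w_2=\ln2-1/2$. Again $G$ holds w.h.p. □

These lemmas already give a result on random orders. Note that $c$ maps $(0,1)$ bijectively onto $(0,2/\ln2)$, so it covers all logarithmic dimensions below the threshold of [3].

**Theorem 2.** *Fix $0<\lambda<1$ and let $t=(c(\lambda)+o(1))L$. Then $Q_t(m)=\exp(-m^{1-\lambda+o(1)})$, and w.h.p. the order induced by $t$ random objectives has width $m-m^{1-\lambda+o(1)}$.*

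**Proof:** Fix a small $\delta>0$. For large $m$, we have $t-1\ge c(\lambda-\delta)L$. Lemma 5 gives $\mathbb E\tau_t\le\mathbb E\tau_{t-1}\le3m^{1-\lambda+\delta}$, so w.h.p. $\tau_t\le m^{1-\lambda+2\delta}$. By Lemma 2 and Jensen's inequality,
$$Q_t(m)\ge\mathbb E\,m^{-\tau_{t-1}}\ge\exp(-3Lm^{1-\lambda+\delta}).$$

Conversely, apply Lemma 7(a) to $m'=\lceil m/2\rceil$ solutions, with $\lambda+\delta$ in place of $\lambda$. For large $m$, this yields
$$Q_t(m)\le Q_t(m')\le\exp(-m^{1-\lambda-\delta}).$$
If $\tau_t\le s:=\lfloor m^{1-\lambda-2\delta}\rfloor$, then one of at most $m^s$ sets of $m-s\ge m'$ solutions is an antichain. This has probability at most $m^sQ_t(m')\to0$. □

For $c(\lambda)<1$, almost all solutions are dominated [8]. Nevertheless, by Theorem 2, a polynomially small fraction of the solutions meets every comparable pair.

### 3.2 Subsets of Sublogarithmic Size

For $t=o(L)$, we need bounds that are uniform in $t$. Grouping the cells of a grid into diagonals is a classical way to bound antichains, cf. [4]. We use cells of unequal size, which is what produces the term $\frac12\ln t$ below.

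**Lemma 8.** *For all integers $t\ge2$, $N\ge1$ and $m\ge3$,*
$$Q_t(m)\le N^{tN^{t-1}}\Big(1-\cos^{2t}\frac\pi{N+1}\Big)^{m/2}. \tag{2}$$
*In particular,*
$$\frac1m\ln Q_t(m)\le4+\frac12\ln t-\frac{L-\ln L}{t-1}. \tag{3}$$

**Proof:** Use uniform values in $[0,1]$ and put $\vartheta=\pi/(N+1)$. Split $[0,1]$ into consecutive intervals of lengths $p_a=\frac2{N+1}\sin^2(a\vartheta)$, $a\in[N]$, and let $p_a=0$ for all other integers $a$. For $a\in[N]$, we have $\sqrt{p_{a-1}}+\sqrt{p_{a+1}}=2\cos\vartheta\,\sqrt{p_a}$. Multiplying by $\sqrt{p_a}$ and summing gives $\sum_a\sqrt{p_ap_{a+1}}=\cos\vartheta$.

The cell with index $\mathbf a$ has volume $P(\mathbf a)=\prod_ip_{a_i}$. A *diagonal* consists of all cells whose indices differ from a given one by multiples of $\mathbf 1=(1,\dots,1)$. There are at most $tN^{t-1}$ diagonals, since each contains a cell with some index equal to 1. Points in different cells of one diagonal are comparable. So an antichain lies in a union of one cell from each diagonal, and there are at most $N^{tN^{t-1}}$ such unions.

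Along each diagonal, $P$ rises from 0 to its maximum and returns to 0. Each union therefore has volume at most
$$\frac12\sum_{\mathbf a\in\mathbb Z^t}|P(\mathbf a+\mathbf 1)-P(\mathbf a)|\le\frac12\sqrt{(2-2\cos^t\vartheta)(2+2\cos^t\vartheta)}=\sqrt{1-\cos^{2t}\vartheta}.$$
Here we factored each term as a difference of squares and applied the Cauchy–Schwarz inequality. This proves (2).

For (3), take $N=\lfloor(m/L)^{1/(t-1)}\rfloor$. Then $tN^{t-1}\ln N\le2m$ and $1-\cos^{2t}\vartheta\le t\pi^2/(N+1)^2$. □

For the matching upper bound on $k_{\min}$, all $t$ objectives are selected jointly. We use Gaussian values and look for objectives whose sum is almost zero on every solution. The hyperplane of zero sum is the limit shape of random antichains found in [6], and the search is a real-valued form of the generalized birthday problem [12].

**Lemma 9.** *Let $t=t(m)$ be an integer with $2\le t\le L$ and*
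$$\frac{t\ln k}m\ge8+\max\Big\{0,\ \frac{L+2\ln L}{t-1}-\frac12\ln t\Big\}.$$
*Then w.h.p. some $t$ of the $k$ objectives are separating.*

The proof, a second moment argument, is given in the appendix.

### 3.3 Proof of the Main Theorem

It suffices to show that every subsequence of values of $m$ has a further subsequence along which the claim holds. We may therefore pass to subsequences freely.

**Proof of Theorem 1(a):** We have $2\ln L/L\le\lambda\le1+o(1)$, and we may assume $\lambda\to\lambda_0\in[0,1]$. By Lemma 3, $c(\lambda)L\to\infty$.

*Upper bound.* Let $\lambda'=\lambda+2\ln L/L$ and $t=\lceil c(\lambda')L\rceil$. We have $c(\lambda')\sim c(\lambda)$. For $\lambda_0>0$ this holds by continuity, and for $\lambda_0=0$ it follows from Lemma 3(ii), since $\lambda\le\lambda'\le2\lambda$. It thus suffices to show the following:

$(*)$ If $t<k$, then w.h.p. $\{1,\dots,t,i\}$ is separating for some $i$.

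By Lemma 5, the first $t$ objectives satisfy $\mathbb E\tau_t\le3\ln k/L^2$. So w.h.p. $\tau_t\le\ln k/(2L)$. If $k<m$, this means $\tau_t=0$. If $k\ge m$, there are at least $k/2$ other objectives. By Lemma 2, each of them independently completes a separating set with probability at least $k^{-1/2}$. All of them fail with probability at most $e^{-\sqrt k/2}$, which proves $(*)$.

*Lower bound.* By Lemma 1, it suffices to find an integer $t\sim(1-\varepsilon/2)c(\lambda)L$ with $k^tQ_t(m)\to0$.

If $\lambda_0>0$, take $t=\lfloor(1-\varepsilon/2)c(\lambda_0)L\rfloor$. Then $t\ln k=m^{1-\lambda_0+o(1)}$, and Lemma 7(a) gives the claim.

If $\lambda_0=0$, take $t=\lfloor(2-\varepsilon)L/\ln(1/\lambda)\rfloor$ and apply (2) with $N=\lceil\lambda^{-1/2}\rceil$. Since $t\ln N\le(1-\varepsilon/2+o(1))L$, we have $tN^{t-1}\ln N\le m^{1-\varepsilon/3}$ for large $m$. Moreover,
$$\cos^{2t}\frac{\pi}{N+1}=e^{-O(\lambda t)}=m^{-o(\lambda)}.$$
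Finally, $m^{\lambda/2}\ge L\ge t$ gives $t\ln k\le m^{1-\lambda/2}$. Hence
$$\ln\big(k^tQ_t(m)\big)\le m^{1-\lambda/2}+m^{1-\varepsilon/3}-\tfrac12m^{1-o(\lambda)}\to-\infty,$$
because $m^\lambda\to\infty$ and $\lambda\to0$. □

**Proof of Theorem 1(b):** Put $\rho=\ln k/m$ and
$$D:=\frac L{t^*-1}=t^*\rho+\frac12\ln L.$$
Then $D\to\infty$ and $t^*\le1+2L/\ln L$. W.h.p. $[k]$ is separating, which implies $k_{\min}\ge2$.

*Lower bound.* Let $t=\lfloor(1-\varepsilon)t^*\rfloor$. We show that w.h.p. $k_{\min}>t$, and we may assume $t\ge2$. Since $t-1\le(1-\varepsilon)(t^*-1)$ and $t\le L$, inequality (3) gives
$$\frac1m\ln\big(k^tQ_t(m)\big)\le4+D-\frac{(1-o(1))D}{1-\varepsilon}\to-\infty.$$
The second part of Lemma 1 yields the claim.

*Upper bound.* We may assume that $t^*\rho$ is bounded or tends to infinity.

If it is bounded, then $t^*\sim2L/\ln L$. Apply $(*)$ to the first $\lfloor\exp(m/L^2)\rfloor$ objectives. By Lemma 3(ii), w.h.p. they contain a separating set of size $(2+o(1))L/\ln L$, as required.

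If $t^*\rho\to\infty$, let $t=\lceil(1+\varepsilon)t^*\rceil$. Then $2\le t\le L$ for large $m$. Also $t-1\ge(1+\varepsilon)(t^*-1)$ and $\ln t\ge\ln L-\ln D$. For large $m$, therefore,
$$\frac{L+2\ln L}{t-1}-\frac12\ln t\le\frac{(1+o(1))D}{1+\varepsilon}+\frac12\ln D-\frac12\ln L\le D-\frac12\ln L=t^*\rho.$$
Since $t\rho\ge(1+\varepsilon)t^*\rho\ge t^*\rho+8$ for large $m$, Lemma 9 applies. □

## 4 Algorithms for Random Instances

### 4.1 An Asymptotically Optimal Algorithm

Statement $(*)$ shows that, in the range of Theorem 1(a), all objectives but one can be chosen without looking at their values. Algorithm 1 exploits this.

> **Algorithm 1** Prefix completion for `MOSS`
>
> **for** each pair with $\mathbf x\not\preceq_{[k]}\mathbf y$ **do**
>   $j(\mathbf x,\mathbf y):=\min\{j: f_j(\mathbf x)>f_j(\mathbf y)\}$
>
> **for** each $i\in[k]$ **do**
>   $t_i:=\max\big(\{0\}\cup\{j(\mathbf x,\mathbf y):\mathbf x\not\preceq_{[k]}\mathbf y,\ f_i(\mathbf x)\le f_i(\mathbf y)\}\big)$
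>
> **Output:** $\{1,\dots,t_i\}\cup\{i\}$ for an $i$ that minimizes $t_i$

**Theorem 3.** *Algorithm 1 always returns a nonconflicting set and needs time $O(km^2)$. In the random model with $\ln k\le m/L^2$, its output has size $(1+o(1))k_{\min}$ w.h.p.*

**Proof:** Both loops take time $O(km^2)$. By construction, $t_i$ is the smallest $s$ for which $\{1,\dots,s\}\cup\{i\}$ is nonconflicting. With $t$ as in $(*)$, the output thus has size at most $\min\{k,t+1\}$ w.h.p. Now apply the lower bound of Theorem 1(a). □

### 4.2 The Greedy Algorithm

The greedy algorithm of [5] repeatedly adds an objective that removes as many superfluous relations as possible. In the experiments of [5], it came much closer to the optimum than its worst-case ratio $\Theta(\log m)$ suggests. The next theorem confirms this for random objectives below the phase transition.

**Theorem 4.** *Fix $\alpha<2-2\ln2$, and let $k\ge20L$ and $\ln k\le m^\alpha$. Then w.h.p. the size $k_{\rm gr}$ of the greedy solution satisfies*
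$$\log_2\frac{m^2}{\ln k}-2\log_2L-1\;\le\;k_{\min}\;\le\;k_{\rm gr}\;\le\;\log_2\frac{m^2}{\ln k}+\log_2L+3.$$

**Proof:** Let $t=\lfloor\log_2(m^2/(L^2\ln k))\rfloor$. For some fixed $\gamma>2$ and large $m$, we have $\gamma L\le t\le3L\le k$. Lemma 7(b) gives
$$k^tQ_t(m)\le2\exp\big((3L-L^2/16)\ln k\big)\to0,$$
and Lemma 1 yields the lower bound.

For the upper bound, let $E_I$ be the set of pairs of distinct solutions with $\mathbf x\preceq_I\mathbf y$. W.h.p. $E_{[k]}=\emptyset$. In that case, each greedy step adds an index $i$ that minimizes $|E_{I\cup\{i\}}|$.

Let $t_0=\lceil2\log_2m\rceil$, so that $x:=k/t_0\ge6$ for large $m$. Fix $I$ with $|I|\le t_0$ and condition on its objectives. For $i\notin I$, every pair of $E_I$ survives under exactly one of $f_i$ and $-f_i$. So $|E_{I\cup\{i\}}|\le|E_I|/2$ with probability at least $1/2$, independently for different $i$. The probability that some such $I$ has no halving objective is at most
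$$(ek/t_0)^{t_0}\,2^{-(k-t_0)}=(2ex\,2^{-x})^{t_0}\to0.$$
Put $s=\ln k/(2L)$. W.h.p. the algorithm therefore reaches $|E_I|\le s$ within $\min\{t_0,\lceil\log_2(m^2/s)\rceil\}$ steps.

If $k<m$, then $s<1$ and the algorithm has finished. Otherwise, consider any $I$ with $|I|\le t_0$ and $|E_I|\le s$. Removing at most $s$ solutions leaves an antichain. By Lemma 2, the conditional probability that no single further objective makes $I$ separating is at most $e^{-\sqrt k/2}$. There are only $e^{O(\ln^2k)}$ sets $I$, so w.h.p. one more step suffices. In total, $k_{\rm gr}\le\log_2(m^2/s)+2$. □

## 5 Discussion

We have determined the asymptotic size of a minimum objective subset for independent random objectives. The proofs reflect three mechanisms. Below $\ln k=m^{2-2\ln2}$, comparable pairs can be treated one by one. Above it, they are removed more cheaply through the few unusually good or bad solutions that they contain. For the largest pools, we select objectives jointly so that they almost cancel on every solution.

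From a practical point of view, the first regime is the relevant one. Whenever $k$ is polynomial in $m$ and exceeds $2\log_2m$, about $2\log_2m$ objectives are needed, and about that many suffice. Thus, a large percentage of omissible objectives in a set of $m$ solutions is not in itself evidence of structure in the problem. The limit 2 expected in [5] is reached only near $k=m^{m/2}$.

Our results are asymptotic, and they do not cover dependent objectives such as those of the knapsack problem. It remains open whether the greedy algorithm is asymptotically optimal beyond the phase transition, and whether any algorithm with running time polynomial in $k$ and $m$ is asymptotically optimal throughout the range of Theorem 1(b).

## A Deferred Proofs

### A.1 The Limit Function

**Proof of Lemma 3:** The function $c$ is an attained minimum of strictly increasing affine functions. It is therefore strictly increasing and concave, and hence continuous.

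(i) The inequality is the choice $r=1$. Equality holds iff the convex function
$$r\mapsto1+(2r-1)\lambda-(1+\lambda)g(r)/\ln2$$
is nonnegative on $[1,\infty)$. It vanishes at 1, so this is equivalent to a nonnegative derivative at 1. That condition reads $2\lambda\ln2\ge(1+\lambda)(2\ln2-1)$, i.e., $\lambda\ge2\ln2-1$.

(ii) Let $R=1/\lambda\to\infty$. The choice $r=R/\ln R$ gives $c(\lambda)\le(2+o(1))/\ln R$. For $r\le R$, the ratio in Definition 3 is at least $1/g(R)$. For $r>R$, its numerator is at least $r/R$, and its denominator is
$$g(R)+\tfrac12\ln(r/R)+O(1)\le(g(R)+O(1))\,r/R.$$
So $c(\lambda)\ge1/(g(R)+O(1))=(2-o(1))/\ln R$.

(iii) The function $s\mapsto1+(2s-1)\lambda-c(\lambda)g(s)$ is nonnegative on $[1,\infty)$ and vanishes at $r$. Its derivative at $r$ is thus nonnegative, and zero if $r>1$. □

### A.2 The Fractional Matching Bound

**Proof of Lemma 6:** Reveal the objective vectors $\mathbf z_1,\dots,\mathbf z_m$ one at a time. Let $U_j$ be the set of all $\mathbf v$ with $\mathbf z_i<\mathbf v$ for some $i\le j$, and let
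$$\xi_j=\min\{1,\ m\,\pi_t(U_j\setminus U_{j-1})\}.$$
Call step $j$ *early* if $m\,\pi_t(U_{j-1})\le\nu/4$, and *late* otherwise. Put $Y_j=e^{-\xi_j/2}$ in an early step and $Y_j=\mathbf 1\{\mathbf z_j\notin U_{j-1}\}$ in a late step. We claim that
$$\mathbb E[Y_j\mid\mathbf z_1,\dots,\mathbf z_{j-1}]\le1-\frac\nu{4m}. \tag{4}$$

For a late step, this is immediate. For an early step, the assumptions on $h$ give
$$\int_{\mathbf v\notin U_{j-1}}h(\mathbf z_j,\mathbf v)\,\pi_t(d\mathbf v)\le\min\{m,\ m^2\pi_t(U_j\setminus U_{j-1})\}=m\xi_j.$$
The conditional expectation of the left side is at least $\nu-m\,\pi_t(U_{j-1})\ge3\nu/4$. So $\xi_j$ has conditional expectation at least $3\nu/(4m)$. Since $e^{-\xi/2}\le1-\xi/3$ on $[0,1]$, inequality (4) follows.

By (4), $\mathbb E\prod_jY_j\le e^{-\nu/4}$. The early steps form an initial segment, and their values $\xi_j$ sum to at most $\nu/4+1$. If the vectors form an antichain, all late factors equal 1, and hence $\prod_jY_j\ge e^{-\nu/8-1/2}$. Therefore $Q_t(m)\le e^{1/2-\nu/8}\le2e^{-\nu/8}$. □

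### A.3 Objectives That Almost Cancel

**Proof of Lemma 9:** Use standard normal objective values and set
$$\eta=\min\Big\{1,\ \frac{\sqrt t}{40}\,(mL^2)^{-1/(t-1)}\Big\}.$$
Let $S$ be the slab of all $\mathbf u\in\mathbb R^t$ with $|\sum_iu_i|\le\eta\sqrt t$. Its Gaussian measure $p$ is at least $\eta/3$. Call a $t$-tuple of objectives *flat* if the objective vectors of all $m$ solutions lie in $S$. This has probability $p^m$.

*Step 1: a flat tuple is separating with conditional probability at least $e^{-2m/L^2}$.* Given flatness, the $m$ vectors are independent Gaussians conditioned on $S$. For $\mathbf u\in S$, the vectors $\mathbf v\in S$ with $\mathbf v\ge\mathbf u$ lie in a simplex of volume $(2\eta\sqrt t)^t/t!\le(2e\eta/\sqrt t)^t$. The same holds for $\mathbf v\le\mathbf u$. The Gaussian density is at most $(2\pi)^{-t/2}$, so a conditioned vector is comparable with $\mathbf u$ with probability at most
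$$\frac2p\Big(\frac{3\eta}{\sqrt t}\Big)^t\le\frac{18}{\sqrt t}\Big(\frac{3\eta}{\sqrt t}\Big)^{t-1}\le\Big(\frac{40\eta}{\sqrt t}\Big)^{t-1}\le\frac1{mL^2}.$$
Revealing the vectors one at a time, we obtain an antichain with probability at least $(1-L^{-2})^m\ge e^{-2m/L^2}$.

*Step 2: overlapping tuples.* Let $z,z'$ be jointly normal with mean 0, variance 1 and correlation $q\in[0,1]$. Put
$$\kappa(q)=p^{-2}\Pr[|z|\le\eta,\ |z'|\le\eta].$$
We claim that
$$\kappa(q)\le(e^{3/2}/p)^q. \tag{5}$$
Clearly $\kappa(q)\le1/p$, which settles $q=1$. For $q<1$ and $|z|,|z'|\le1$, the joint density divided by the product of the marginal densities is
$$\frac1{\sqrt{1-q^2}}\exp\frac{2qzz'-q^2(z^2+z'^2)}{2(1-q^2)}\le\frac1{\sqrt{1-q^2}}\exp\frac{q(z^2+z'^2)}{2(1+q)}\le\frac{e^q}{\sqrt{1-q}}.$$
So also $\kappa(q)\le e^q/\sqrt{1-q}$. Take the geometric mean of the two bounds with weights $q$ and $1-q$. Since $-(1-q)\ln(1-q)\le q$, this gives (5).

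*Step 3: the second moment.* Let $n=\lceil t\,(e^{3/2}/p)^{m/t}\rceil$. A *block* consists of $t$ disjoint groups of $n$ objectives each. Among the tuples with one objective from each group, let $Y$ count the flat ones, and let $Z\le Y$ count those that are flat and separating. By Step 1,
$$\mathbb EZ\ge n^tp^me^{-2m/L^2}.$$
At most $\binom tsn^{2t-s}$ ordered pairs of tuples share exactly $s$ objectives. Each such pair is flat with probability $(p^2\kappa(s/t))^m$. By (5),
$$\mathbb EZ^2\le\mathbb EY^2\le n^{2t}p^{2m}\Big(1+\frac{(e^{3/2}/p)^{m/t}}n\Big)^t\le e\,n^{2t}p^{2m}.$$
Hence $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-1-4m/L^2}$.

*Step 4: repetition.* Among $M=\lceil e^{5m/L^2}\rceil$ disjoint blocks, w.h.p. at least one contains a separating tuple. It remains to check that $Mtn\le k$. We have $e^{3/2}/p\le14/\eta$ and $t\le L$, so for large $m$,
$$\frac tm\ln(Mtn)\le\ln\frac{14}\eta+1\le1+\ln560+\max\Big\{0,\ \frac{L+2\ln L}{t-1}-\frac12\ln t\Big\}.$$
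Since $1+\ln560<8$, the right side is at most $t\ln k/m$ by assumption. □
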